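# The detectability limit of the hierarchical map equation in sparse networks with many communities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A community detection method is useful only within the range of community sizes and strengths that it can detect. The two-level map equation merges small communities and splits large sparse ones, and its hierarchical generalization has been expected to help mainly when communities are nested. We analyze the global minimum of the hierarchical map equation when non-nested communities are planted in a sparse random background of $N$ nodes. Their sizes may diverge arbitrarily slowly and may be as large as $N^{1-\varepsilon}$. For the stochastic block model with equal sizes, we prove that the minimum attains the information-theoretic threshold. If the mean internal degree exceeds one, then for any fixed positive external degree, nearly all of the 2-core of nearly every community lies in a module at most a constant factor larger than the community. If it does not exceed one, no method detects the communities. The positive result also holds for unequal sizes, provided that the smallest is at least a fixed iterated logarithm of the largest. When the communities are 3-edge-connected expanders of bounded degree and of size much larger than $\log N$, recovery is almost exact, although the two-level map equation can fail.

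## I. INTRODUCTION

The map equation identifies communities by compressing the description of a random walk [1,2]. With its search algorithm Infomap, it is among the most successful methods on sparse benchmark networks with many communities [3]. The analytical work on it, however, mostly describes how it fails. To our knowledge, no theorem says when its global minimum finds the communities of such a network.

Two restrictions on community size are known. Kawamoto and Rosvall [4] estimated that the two-level map equation merges modules whose number of internal links is below the order of the logarithm of the cut size. This resolution limit is much milder than that of modularity [5], but it still grows with the network. At the other end, a field-of-view limit breaks up large sparse communities [6], and the proposed remedies change the dynamics [6,7]. Kawamoto and Rosvall argued that the hierarchical map equation removes the resolution limit when modules are strongly nested, and that the limit stays otherwise. They closed by asking which structures can be detected at all.

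More is known for other methods. Modularity and likelihood have consistency theorems for a fixed number of groups and growing degrees [8]. The nested block model has an estimated resolution of order $\log N$ [9]. Counting common neighbors recovers small communities if they are rich in triangles [10]. At bounded degree, the usual reference point is the Kesten–Stigum threshold [11], which exhaustive search can cross [12]. With a diverging number of groups, mean internal degree $a$ and mean external degree $b$, this threshold reads $a^2=a+b$. In that regime Chin, Mossel, Sohn and Wein [13, Theorem 1.7] proved that recovering a positive fraction of the labels is impossible for $a<1$. They also showed that an exponential-time algorithm designed for the model succeeds for $a>14$.

In this paper, we prove that the hierarchical map equation, which is told neither the model nor the number of groups, detects equally sized groups for every $a>1$ and $b>0$. The groups may have any size that diverges and is at most $N^{1-\varepsilon}$, and their 2-cores are located up to a constant factor in size. In this sense neither the resolution limit nor the field-of-view limit survives, even though nothing nested has been planted. For well-connected groups much larger than $\log N$, we prove almost exact recovery. All results concern global minimizers, not the output of a search heuristic.

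## II. THE MAP EQUATION

Consider a connected, undirected, unweighted network with link set $E$ and degrees $d_v$. For a node set $X$, let $\operatorname{vol}(X)$ be its total degree and $e(X)$ the number of links leaving it. Logarithms have base 2.

A *hierarchy* is a rooted tree of distinct node sets, called modules. The root contains all nodes. Each module is either partitioned into submodules or is a *finest* module, whose children are its nodes. Branches may have different depths. A two-level partition is a hierarchy in which every module other than the root is finest.

Each module $x$ has a codebook with an exit codeword, used at rate $e(x)/2|E|$, and a codeword for each child $y$, used at rate $e(y)/2|E|$. The description length $L$ is the sum of the entropies of the codebooks, weighted by their total rates [2]. A hierarchy is *optimal* if it minimizes $L$.

For a link $f$, let $x_f$ be the smallest module containing both its ends. Put
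$$
e_x=e(x),\qquad l_x=|\{f:x_f=x\}|,\qquad w_x=e_x+l_x\le \operatorname{vol}(x).
$$
The codebook of $x$ has total rate $w_x/|E|$. Expanding the entropies as in Ref. [4] gives $2|E|L=2\Phi+2|E|-\sum_v d_v\log d_v$, where
$$
\Phi=\sum_x c(e_x,l_x),\qquad c(e,l)=(e+l)\log(e+l)-e\log e+e. \tag{1}
$$
We therefore minimize $\Phi$.

Write $c(e,l)=l\log(e+l)+[e+e\log(1+l/e)]$. This shows that
$$
l\log(e+l)+e\ \le\ c(e,l)\ \le\ l\log(e+l)+e+2l. \tag{2}
$$
The bracket is concave and homogeneous of degree one, and hence superadditive. With $w_j=e_j+l_j$, it follows that
$$
c\Big(\sum_j e_j,\sum_j l_j\Big)-\sum_j c(e_j,l_j)\ \ge\ \sum_j l_j\log\frac{\sum_{j'}w_{j'}}{w_j}. \tag{3}
$$

We call $h_f=\log\operatorname{vol}(x_f)$ the *height* of link $f$. By Eq. (2), a link costs at most its height, plus one for each module boundary that it crosses, plus two. A similar reading of the two-level map equation appears in Ref. [14]. Up to normalization and an additive constant, the sum of heights is the structural entropy of Li and Pan [15], a logarithmic relative of Dasgupta's cost [16].

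## III. PLANTED COMMUNITIES AND THE TWO-LEVEL MAP EQUATION

We divide $N$ nodes into groups $V_1,\dots,V_k$ of sizes $s_i$. Throughout, we assume that for a fixed $\varepsilon\in(0,1)$,
$$
s_{\min}\to\infty,\qquad s_{\max}\le N^{1-\varepsilon}\qquad (N\to\infty). \tag{4}
$$
The network is $G=H\cup B$. The background $B$ contains each pair of nodes independently with probability $b/N$, where $b>0$ is fixed. The graph $H$ is independent of $B$ and has links only within groups. We consider two models for it.

* **Block model.** Each pair in $V_i$ belongs to $H$ independently with probability $a/s_i$, where $a$ is fixed.
* **Expander model.** Each $H[V_i]$ is any 3-edge-connected graph of maximum degree at most $\Delta$ in which every set $X$ of at most $s_i/2$ nodes has at least $\phi|X|$ links to the rest of $V_i$. Here $\Delta$ and $\phi>0$ are fixed. Typical random regular graphs of a fixed degree at least three are examples.

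The map equation is applied to the largest connected component $G^*$ of $G$. Because $b$ is arbitrary, the fraction of links that run between groups can be arbitrarily close to one.

Two levels are not enough for these networks, however small $b$ is. The following is a form of the field-of-view limit [6].

**Proposition 1.** *In the expander model with 3-regular groups, fix $\alpha\in(1/3,1)$. In an optimal two-level partition, the fraction of nodes in modules that contain a link and have at least $N^\alpha$ nodes tends to zero in probability.*

Such groups are therefore not recovered if they have, for example, $N^{0.4}$ nodes each. The proof is in Sec. G of the Appendix.

## IV. THE DETECTABILITY LIMIT OF THE HIERARCHICAL MAP EQUATION

We now allow any number of levels. In the block model with $a>1$, let $K_i$ be the 2-core of the largest component of $H[V_i]$, obtained by repeatedly removing nodes of degree one. With high probability it contains a positive fraction of $V_i$, and this fraction tends to one as $a$ grows.

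**Theorem 1.** *Consider the block model with $a>1$, $b>0$ and sizes satisfying Eq. (4). Fix $\delta\in(0,1/2)$. For all large $N$, with probability at least $1-\delta$, every optimal hierarchy has the following properties.*

*(a) Apart from groups of total size at most $\delta N$, each group $V_i$ has a module that contains at least a fraction $1-\delta$ of the nodes of $K_i$ and has at most $s_i^{1+\delta}$ nodes.*

*(b) Suppose also that $s_{\min}\ge\log\log\cdots\log s_{\max}$, with any fixed number of logarithms. Then $s_i^{1+\delta}$ can be replaced by $Cs_i$, where $C$ depends only on $a,b,\varepsilon,\delta$ and the number of logarithms.*

Part (b) covers equal sizes that diverge arbitrarily slowly. It also covers every mixture of sizes between $\log\log N$ and $N^{0.99}$. No lower bound on the size in terms of $N$ or the cut size is needed in the equal-size case. The threshold does not involve $b$, so the theorem applies arbitrarily far below the Kesten–Stigum threshold.

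The condition $a>1$ cannot be weakened. The next statement adapts the lower bound of Ref. [13] to our criterion.

**Proposition 2.** *Consider the block model with $a\le1$ and a uniformly random partition into groups of equal size $s$ satisfying Eq. (4). Fix $C,\delta>0$ and any method that computes a hierarchy from $G$. The expected fraction of groups that have at least $\delta s$ nodes in one module of size at most $Cs$ tends to zero.*

For equal sizes, the hierarchical map equation thus detects the groups exactly when some method can. For well-connected groups, the constant factor disappears.

**Theorem 2.** *Consider the expander model with $b>0$, sizes satisfying Eq. (4), and $s_{\min}/\log N\to\infty$. Fix $\delta\in(0,1/2)$. For all large $N$, with probability at least $1-\delta$, every optimal hierarchy has the following property. Apart from groups of total size at most $\delta N$, each group $V_i$ has a module $x$ whose symmetric difference with $V_i$ has at most $\delta s_i$ nodes.*

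## V. EFFECTS OF THE HIERARCHY: TREES AND CYCLES

A tree of small degrees falls into small pieces when a few links are removed. A partition can therefore give a low height to about one link per node, whether or not there are communities. Any further compression must come from closing cycles inside modules. The background supplies very few cycles in modules much smaller than the network. A group in the block model supplies a number of independent cycles proportional to its size precisely when $a>1$.

A two-level partition has to choose between small tree-like modules and modules large enough to close the cycles of a group. A hierarchy can use both, because one extra level costs only a bounded number of bits per step.

The difficulty is one of precision. The description length is of order $\log N$, whereas a constant factor in module size is worth only a constant number of bits. We do not know the minimum to that accuracy. Instead, we compare an optimal hierarchy with three modifications of itself:

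1. We rebuild it at a sequence of scales. This shows that it closes almost all planted cycles at nearly the right scale (Sec. C of the Appendix).
2. We insert one level and keep all the others. This gives the constant factor (Secs. D and E).
3. We split modules without adding a level. This separates well-connected groups from each other (Sec. F).

## VI. CONCLUSION

In the sparse block model with equal group sizes that diverge and are at most $N^{1-\varepsilon}$, the hierarchical map equation has the best possible detectability threshold. Its advantage over the two-level map equation does not require nested communities. This supports the advice of Ref. [4] to prefer multilevel descriptions, in a wider setting than the one for which it was argued.

The results are asymptotic, and we have not optimized the constants. They concern nearly all groups rather than every group. They also do not mark which modules of the hierarchy are the planted ones, although for equal sizes one can cut the hierarchy at size $Cs$. Finally, recovery below the Kesten–Stigum threshold is hard for low-degree polynomials when $k\le N^{1/2-\Omega(1)}$ [13], so a fast search should not be expected to reach the minimum there. How much of the guarantee Infomap retains, and what happens with $N^{o(1)}$ groups, remain open.

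## APPENDIX: PROOFS

In Secs. A–D, $G$ follows the expander model or the block model with $a>1$. In both models the links of $G$ are independent, and the expected degrees are at most a constant $d\ge1$. We abbreviate "with high probability" as whp. We use the fact that a sum of independent indicators with mean at most $m$ reaches $t$ with probability at most $(3m/t)^t$.

### A. The random background

For a link set $F$, the cycle rank $\operatorname{cyc}(F)$ is $|F|$ minus the size of a spanning forest of $F$. The *blobs* of $F$ are the components of $F\cap H$, including isolated nodes. The number of *accidental cycles* is
$$
\operatorname{acc}(F)=\operatorname{cyc}(F)-\operatorname{cyc}(F\cap H).
$$
It is the number of links of $F\setminus H$ that must be removed to leave a spanning forest on the blobs.

**Lemma 1.** *(a) Whp, $\operatorname{acc}(F)=O(N/\log(N/M))$ simultaneously for all $1\le M\le N/2$ and all $F\subseteq G$ whose components have at most $M$ nodes.*

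*(b) Fix $q<1$ and a sequence $\eta_N\to0$. Whp, $\operatorname{acc}(F)=o(N/\log N)$ uniformly over all $F\subseteq G$ that have components of $O(N^q)$ nodes, at most $\eta_NN$ blobs, and $|H\setminus F|\le\eta_NN$.*

*Proof.* Condition on $H$, which whp has $O(N)$ links. Given $F$, let $H'=F\cap H$, and let $Z\subseteq F\setminus H$ be a spanning forest on the blobs. Then $H'\cup Z$ has the same components as $F$, and these components contain $\operatorname{acc}(F)$ further links of $B$.

Fix candidates $H'$ and $Z$. Their components contain at most $NM/2$ pairs. The probability that $Z$ and $t$ further such pairs lie in $B$ is at most
$$
(b/N)^{|Z|}(2bM/t)^t .
$$
The sum of the first factor over all $H'$ and $Z$ is at most $2^{|H|}(1+b/N)^{N^2/2}=2^{O(N)}$. Take $t=\lceil A_0N/\log(N/M)\rceil$ with $A_0\ge3b$. The second factor is then at most $(M/N)^{t/2}\le2^{-A_0N/2}$. A large $A_0$ and a sum over integers $M$ prove (a).

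In (b), there are $2^{o(N)}$ choices of $H'$, and $|Z|\le\eta_NN$. Since $\sum_{j\le\eta_NN}(bN/2)^j/j!=2^{o(N)}$, the first factor sums to $2^{o(N)}$. For $t=\lceil\xi N/\log N\rceil$ with $\xi\ge1/\log N$, the second factor is $2^{-\Omega(\xi N)}$. Let $\xi\to0$ slowly enough. ∎

We next show that connected sets rarely have small boundaries. Let $Y$ be the union of the components of $H$ that contain at least a fraction $\theta$ of their group. Here $\theta=1$ in the expander model, and $\theta$ is half the limiting giant-component fraction in the block model. Whp, $|Y|\ge\theta N/2$.

For constants $A\ge1\ge\gamma>0$, let $\tau(v)$ be the least positive integer such that every connected set $X\ni v$ with $|X|\ge\tau(v)$ satisfies
$$
\operatorname{vol}(X)\le A|X|,\qquad\text{and}\qquad e(X)\ge\gamma|X|\ \text{ if }\ |X\cap Y|\le|Y|/2. \tag{5}
$$

**Lemma 2.** *For suitable $A$ and $\gamma$, the probability that $\tau(v)>m$ and $|Y|\ge\theta N/2$ decays exponentially in $m$, uniformly in $v$ and large $N$.*

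*Proof.* It suffices to bound the probability that a connected set $X\ni v$ of exactly $m$ nodes violates Eq. (5).

The expected number of $m$-node trees containing $v$ is at most $(4d)^m$. Given such a tree, the number of other links touching it is a sum of independent indicators with mean at most $dm$. For large $A$, it exceeds $(A/2-1)m$ with probability at most $(8d)^{-m}$. This handles the volume.

For the boundary we use an exploration argument of the kind used for anchored expansion [17]. Condition on $H$, and fix a string of bits. Initially only $v$ is accepted and only the links of $H$ are known.

* While some known, unexamined link joins an accepted node to a non-accepted node, examine the first such link. Read the next bit, and accept the far end if the bit is 1.
* When no such link remains, reveal the $B$-links of the first accepted node not yet revealed, and continue.

The process stops when it cannot proceed. Every connected $X\ni v$ of size $m$ is produced, with $m$ reveals, by a string of $m-1$ ones and $e(X)$ zeros. There are at most $(6/\gamma)^{\gamma m}$ such strings with fewer than $\gamma m$ zeros.

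Call a reveal successful if it finds a $B$-link to a non-accepted node of $Y$. While at most half of $Y$ is accepted, each reveal succeeds with conditional probability at least $p=1-\exp(-\theta b/4)$.

Suppose that the process produces a set $X$ violating the boundary condition. At each reveal, the accepted set is a union of components of $H[X]$. A success therefore either finds a boundary link of $X$ or leads to a new component of $H[X\cap Y]$. Each such component has a boundary link or has at least $\theta s_{\min}$ nodes. The number of successes is thus at most $2e(X)+m/(\theta s_{\min})\le3\gamma m$.

If $3\gamma\le p/2$, Chernoff's bound gives probability at most $\exp(-pm/8)$ for each string. For small $\gamma$ this outweighs the number of strings. ∎

Fix $\delta$. By Lemma 2 and Markov's inequality, with probability at least $1-\delta/2$,
$$
\sum_v\tau(v)^2=O(N),\qquad \max_v\tau(v)=O(\log N). \tag{6}
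$$
We work on this event, intersected with the whp events that we use. Implicit constants may depend on $\delta$ and on the constants of the model, but not on $N$ or on the hierarchy.

A component of $G$ containing at most half of $Y$ has fewer than $\tau(v)$ nodes, for each of its nodes $v$. A node of $Y$ in such a component has $\tau(v)>\theta s_{\min}$, so there are $o(N)$ of them. Hence $G^*$ contains all but $o(N)$ nodes of $Y$. From now on, sets and links are taken within $G^*$.

A connected set containing $v$ with fewer than $\tau(v)$ nodes extends to one with exactly $\tau(v)$ nodes, so its volume is at most $A\tau(v)$. In particular $d_v\le A\tau(v)$, and both $\sum_v d_v^2$ and $\sum_v d_v\tau(v)$ are $O(N)$. Since proper subsets of $G^*$ have $e(X)\ge1$, we also have
$$
\operatorname{vol}(X)\le(A/\gamma)\,\tau(v)\,e(X) \tag{7}
$$
for every connected $X\ni v$ containing at most half of $Y$. Summing over the components on the side of a cut that contains at most half of $Y$ gives
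$$
\min\{\operatorname{vol}(X),\operatorname{vol}(X^c)\}=O(\log N)\,e(X)\quad\text{for every }X. \tag{8}
$$

### B. General arguments on optimal hierarchies

Put
$$
\Lambda=\log\operatorname{vol}(G^*)=\log N+O(1),\qquad q=1-\varepsilon/3,\qquad F(t)=\{f:h_f\le t\}.
$$
Thus $F(t)$ consists of the links inside the maximal modules of volume at most $2^t$. Modules of volume at most $2^{q\Lambda}$ contain less than half of $Y$.

We use two simple facts. First, the smallest module containing a connected set of links is $x_f$ for one of those links. Second, a construction may produce a module whose only child is an identical module. Deleting the upper copy does not increase $\Phi$, so we allow such copies in comparisons.

**Lemma 3.** *In an optimal hierarchy:*

*(a) Every module with $l_x>0$ is connected, and every module that is not finest has $l_x>0$.*

*(b) For $1\le\mu\le q\Lambda$, node $v$ lies in $O(\tau(v)+\mu)$ modules of volume at most $2^\mu$.*

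*Proof.* Suppose that $x$ consists of two parts with no link between them. Split $x$ and all its descendants accordingly. No other term of $\Phi$ changes. By Eq. (3), the cost does not rise, and it falls if $l_x>0$ because both parts have positive boundary.

Now let $x$ be neither finest nor the root, and let $y$ be its parent. Dissolve $x$ by giving its children to $y$. This raises the cost of $y$ by at most $l_x(\log\operatorname{vol}(y)+2)$. Optimality and Eq. (2) give
$$
e_x\le l_x\left(2+\log\frac{\operatorname{vol}(y)}{w_x}\right). \tag{9}
$$
So $l_x>0$. The root has $l_x>0$ by connectivity, and (a) follows.

Fewer than $\tau(v)$ modules containing $v$ have fewer than $\tau(v)$ nodes. Among the others, consider those with volume in $(W,2W]$. Except for the largest and the smallest, they are not finest and have their parent in the same range. By (a) and Eq. (5), they have $e_x\ge\gamma W/A$. Equation (9) then gives $l_x=\Omega(W)$. Their values $l_x$ sum to at most $2W$, so there are $O(1)$ of them. Summing over dyadic ranges proves (b). ∎

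**Lemma 4.** *(a) In an optimal hierarchy, $\sum_{f\in F(q\Lambda)}(h_f-\log w_{x_f})=O(N)$.*

*(b) In every hierarchy, $\sum_{f\in E}(h_f-\log w_{x_f})=O(N\log\log N)$.*

*Proof.* All terms are nonnegative. For (a), apply Lemma 3(a) and Eq. (7) to $x_f$ and an end of $f$, and use $\sum_v d_v\tau(v)=O(N)$.

In (b), a term is $O(\log\log N)$ if $x_f$ has at most half of the total volume, by Eq. (8). The same holds if $w_{x_f}\ge N/\log^2N$. The remaining modules, if any, form a chain. Let $x$ be the smallest of them.

By Eq. (8), the complement of $x$ and the children of $x$ with at most half of the total volume together have volume $O(w_x\log N)=O(N/\log N)$. Every link with $x_f\supseteq x$ has an end in this set. Each such link contributes at most $\Lambda$. ∎

The next lemma is the usual greedy partition of a tree.

**Lemma 5.** *Let disjoint node sets of total volume $W$ be joined by links that form a forest on these sets, and let $r\ge1$. One can delete at most $W/r$ forest links so that the following holds. Each resulting piece $R$ has a top set $\beta$ with $\operatorname{vol}(R)\le(1+r)\operatorname{vol}(\beta)$, and all its other sets have volume less than $r$.*

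*Proof.* Root each tree and work upward. Delete the link from a set to its parent whenever the set and its still attached descendants have volume at least $r$. Each deletion detaches volume at least $r$. At most $\operatorname{vol}(\beta)$ branches hang from the top set $\beta$ of a piece, and each has volume less than $r$. ∎

### C. Rebuilding the hierarchy inside a module

Prescribed heights can nearly be realized as long as they respect the cycles.

**Lemma 6.** *Let $X$ be a module of volume at most $2^\mu$, where $\mu>1$. Give each link inside $X$ a target $t_f\in[0,\mu]$. Suppose that for every $t<\mu$, each 2-edge-connected subgraph of $\{f:t_f\le t\}$ that contains a link has volume at most $2^t$. Then the hierarchy below $X$ can be chosen so that*
$$
\sum_{x\subseteq X}c(e_x,l_x)\le\sum_f t_f+O\Big(\sqrt\mu\sum_{v\in X}d_v^2\Big).
$$

*Proof.* Put $\lambda=\sqrt\mu$ and $J=\lceil\lambda\rceil-1$. Discard all links at nodes of degree above $2^\lambda$. For each $j=1,\dots,J$, take the remaining links with $t_f\le j\lambda$. Their 2-edge-connected components, including single nodes, are joined by a forest of bridges. Apply Lemma 5 with $r=2^\lambda$. This gives a partition $P_j$ of $X$ in which every piece with more than one node has volume at most $2^{(j+1)\lambda+1}$.

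Let level $j$, counted from the bottom, be the common refinement of $P_j,\dots,P_J$. At most $(J+1)2^{-\lambda}\sum_{v\in X}d_v^2$ links were discarded or deleted in some round. Each has height at most $\mu$, and $\mu(J+1)2^{-\lambda}=O(1)$.

Any other link with $t_f\le J\lambda$ lies inside a module at level $\max\{1,\lceil t_f/\lambda\rceil\}$, so its height is at most $t_f+2\lambda+1$. A link with $t_f>J\lambda$ has height at most $\mu\le t_f+\lambda$. The boundaries sum to at most $(J+1)\operatorname{vol}(X)$. Now apply Eq. (2). ∎

For an optimal hierarchy, define
$$
\kappa_i(t)=\operatorname{cyc}\big(F(t)\cap H[V_i]\big),\qquad S_i=s_i+\operatorname{vol}(V_i\cap G^*),
$$
$$
\sigma_i=\log S_i,\qquad \nu_i=\min\{\sigma_i/q^2,\ q\Lambda\}.
$$
Note that $\sum_iS_i=O(N)$ and $S_i=O(s_i\log N)$.

**Lemma 7.** *In an optimal hierarchy,*
$$
\sum_i\big[\kappa_i(\Lambda)-\kappa_i(\nu_i)\big]=O\big(N/\sqrt{\log s_{\min}}\big)=o(N).
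$$

*Proof.* Let $\mu=\Lambda$ or $1<\mu\le q\Lambda$, and put $F=F(\mu)$. Give a link of $F\cap H[V_i]$ the weight $g_f=\min\{h_f,\sigma_i\}$. Give the other links of $F$ the weight $g_f=\mu$. Let $Z$ be a minimum-weight spanning forest of $F$. Set $t_f=0$ on $Z$ and $t_f=g_f$ on $F\setminus Z$.

For $t<\mu$, put $H_t=\{f\in F:g_f\le t\}\subseteq H$, so that $\{f:t_f\le t\}=Z\cup H_t$. By minimality, $Z$ contains a spanning forest of $H_t$. Hence all cycles of $Z\cup H_t$ lie in $H_t$, and
$$
|Z\cup H_t|=|Z|+\operatorname{cyc}(H_t)=|Z|+\sum_{i:\sigma_i\le t}\kappa_i(\mu)+\sum_{i:\sigma_i>t}\kappa_i(t).
$$
A component of $H_t$ containing a link lies in a group with $\sigma_i\le t$ or in a module of volume at most $2^t$. In either case its volume is at most $2^t$.

Lemma 6 therefore applies inside every maximal module of volume at most $2^\mu$. Rebuilding these modules changes no other term of $\Phi$. By optimality, Eq. (2) and Lemma 4,
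$$
\int_0^\mu\big(|Z\cup H_t|-|F(t)|\big)\,dt=\sum_{f\in F}(h_f-t_f)\le O(N\sqrt\mu).
$$
On the other hand, $|F(t)|\le|Z|+\sum_i\kappa_i(t)+\operatorname{acc}(F(t))$.

Lemma 1(a) gives $\operatorname{acc}(F(t))=O(N/(\log N-t))$ for $t\le\log N-1$, and it is always $O(N)$. Its integral over $[0,\mu]$ is thus $O(N)$ for $\mu\le q\Lambda$ and $O(N\log\log N)$ for $\mu=\Lambda$. We conclude that
$$
\sum_{i:\sigma_i\le\mu}\int_{\sigma_i}^{\mu}\big[\kappa_i(\mu)-\kappa_i(t)\big]dt=O(N\sqrt\mu). \tag{10}
$$

Take $\mu_j=q^j\Lambda$ and $I_j=\{i:\sigma_i\le q^2\mu_j\}$. Each $\kappa_i$ is nondecreasing. Restricting the integral in Eq. (10) to $[q^2\mu_j,q\mu_j]$ gives
$$
\sum_{i\in I_j}\big[\kappa_i(\mu_j)-\kappa_i(\mu_{j+1})\big]=O(N/\sqrt{\mu_j}).
$$
All groups belong to $I_0$, since $q^2>1-\varepsilon$. At the first $j$ with $i\notin I_j$, we have $\mu_j\le\nu_i$. Finally, $I_j$ is empty once $\mu_j<\log s_{\min}$. Summing the geometric series proves the lemma. ∎

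### D. Generation of one additional level

Rebuilding loses too much to determine module sizes within a constant factor. We now keep the existing levels and insert a single new one.

**Lemma 8.** *In an optimal hierarchy, uniformly for $1\le\mu\le q\Lambda$,*
$$
\sum_\beta\ \sum_{f\in\beta}\big(h_f-\log\operatorname{vol}(\beta)\big)^+=O(N),
$$
*where $\beta$ runs over the blobs of $F(\mu)$ with volume at least $\mu$.*

*Proof.* Let $X$ range over the maximal modules of volume at most $2^\mu$. By Lemma 1(a), removing $O(N/\log N)$ links from $F(\mu)$ leaves a forest on the blobs. Apply Lemma 5 with $r=\mu$. Each $X$ is divided into pieces $R$. The set $D$ of links of $F(\mu)$ between different pieces has size $O(N/\mu)$.

Replace each module $x\subseteq X$, including $X$, by its nonempty intersections with the pieces. Keep $X$ itself as the parent of its pieces.

The retained modules $X$ add $O(N)$ to the sum of boundaries. Splitting $x$ adds twice the number of links of $D$ inside $x$. By Lemma 3(b), these additions total
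$$
O\Big(\sum_vd_v\tau(v)+\mu|D|\Big)=O(N).
$$
Links of $D$ have new height at most $\mu$. A link inside a piece $R$ has new height at most $\min\{h_f,\log\operatorname{vol}(R)\}$.

Use Eq. (2) to bound the new cost from above, and Eq. (2) with Lemma 4(a) to bound the old cost from below. The old boundaries appear in both bounds and cancel. Optimality gives
$$
\sum_R\ \sum_{f\text{ inside }R}\big(h_f-\log\operatorname{vol}(R)\big)^+=O(N).
$$
A blob $\beta$ of volume at least $\mu$ is the top set of its piece $R$. Replacing $\operatorname{vol}(R)$ by $\operatorname{vol}(\beta)$ for its links adds at most $\operatorname{vol}(\beta)\log[\operatorname{vol}(R)/\operatorname{vol}(\beta)]\le\operatorname{vol}(R)$. These terms sum to $O(N)$. ∎

### E. Multilevel solution of the block model

We first convert cycles into nodes.

**Lemma 9.** *Fix $a>1$ and $\delta>0$. Let $K$ be the 2-core of the giant component of the Erdős–Rényi graph $G(s,a/s)$. There is $\eta>0$ such that the following holds whp as $s\to\infty$. Every link set $Q\subseteq K$ with $\operatorname{cyc}(Q)\ge\operatorname{cyc}(K)-\eta s$ has a component containing at least a fraction $1-\delta$ of the nodes of $K$.*

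*Proof.* We use three known facts, each holding whp.

1. For every $\delta_1>0$ there is $\delta_2>0$ such that deleting any $\delta_2s$ links reduces the size of the largest component by at most $\delta_1s$. See Ref. [18] and Theorem 3.9 of Ref. [19].
2. The core $K$ has $\Theta(s)$ nodes. It arises from a connected multigraph of minimum degree at least three, the kernel, by replacing edges with paths. In a contiguous model the path lengths are independent geometric variables [20]. Hence, for a large constant $m$, paths longer than $m$ contain at most $\delta_2s/2$ links.
3. Every family of node-disjoint cycles has $o(s)$ members. This holds because the expected number of cycles of any fixed length is bounded.

Suppose that $p\ge1$ of the paths have a link missing from $Q$. Deleting the corresponding kernel edges leaves a multigraph of cycle rank $\operatorname{cyc}(Q)$. Each of its tree components meets at least three ends of deleted edges. With fact 3, it has at most $2p/3+o(s)$ components. Thus $\operatorname{cyc}(K)-\operatorname{cyc}(Q)\ge p/3-o(s)$, and $p\le4\eta s$.

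It follows that $|K\setminus Q|\le4\eta ms+\delta_2s/2\le\delta_2s$ for small $\eta$. By fact 1, deleting $K\setminus Q$ leaves all but $\delta_1s$ nodes of the giant component connected. A simple path between core nodes stays in the core, so the core nodes among them are connected in $Q$. Choose $\delta_1$ small. ∎

*Proof of Theorem 1.* Decrease $\varepsilon$ if necessary so that $q^{-2}\le1+\delta/3$. Discard the groups for which any of the following occurs:

* The conclusion of Lemma 9 fails, or $K_i$ has fewer than $c_as_i$ nodes, for a suitable constant $c_a>0$.
* The largest component of $H[V_i]$ is not contained in $Y\cap G^*$.
* $S_i>s_i^{1+\delta/3}$.
* $\kappa_i(\Lambda)-\kappa_i(\nu_i)>\eta s_i/2$.

Their total size is $o(N)$. This follows from Markov's inequality together with Lemma 9, Sec. A, the bound $\sum_iS_i=O(N)$ and Lemma 7, respectively.

For each remaining group, $\nu_i\le(1+\delta)\log s_i$. Cycle rank is additive over components, so
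$$
\operatorname{cyc}\big(K_i\cap F(\nu_i)\big)\ge\operatorname{cyc}(K_i)-\eta s_i/2. \tag{11}
$$
Lemma 9 gives a connected set of links of height at most $\nu_i$ that covers a fraction $1-\delta$ of the nodes of $K_i$. It lies in a module of volume at most $2^{\nu_i}\le s_i^{1+\delta}$. A module has at most as many nodes as its volume, and (a) follows.

For (b), consider the remaining groups in a size window $r\le s_i\le2^{\sqrt r/2}$, where $r\ge s_{\min}$. Two iterations of $r\mapsto2^{\sqrt r/2}$ exceed $2^r$ for large $r$. By the assumption in (b), a bounded number of windows therefore covers all sizes.

In one window take $\mu=\min\{\sqrt r,q\Lambda\}$, so that $\mu\ge\nu_i$. Let $C_1$ be a large constant. Call a link *high* if it belongs to a blob $\beta$ of $F(\mu)$ with $\operatorname{vol}(\beta)\ge\mu$ and has $h_f>\log(C_1\operatorname{vol}(\beta))$. By Lemma 8, there are $O(N/\log C_1)$ high links. Discard the groups that have more than $\eta s_i/2$ high links or have $S_i>C_1s_i$. Their total size is $O(N/\log C_1)$.

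For each remaining group, remove the high links from $K_i\cap F(\mu)$. Each removal lowers the cycle rank by at most one. By Eq. (11) and Lemma 9, some component of the remainder covers a fraction $1-\delta$ of the nodes of $K_i$.

This component has at least $c_as_i/2\ge\sqrt r\ge\mu$ nodes, so it lies in a blob of volume between $\mu$ and $S_i$. None of its links is high. It therefore lies in a module of volume at most $C_1S_i\le C_1^2s_i$. Choose $C_1$ so large that the groups discarded over all windows have total size at most $\delta N$. ∎

### F. Multilevel solution of the expander model

*Proof of Theorem 2.* Here $Y$ contains all nodes, and $\tau(v)\le s_{\min}/2$ for all $v$ by Eq. (6). So $G^*=G$. Decrease $\gamma$ to at most $\phi$. Then
$$
e(X)\ge\gamma|X|\qquad\text{whenever }|X|\le N/2. \tag{12}
$$
Indeed, Eq. (5) applies to the components of $X$ with at least $s_{\min}/2$ nodes, and the expansion of the groups applies to the others.

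Also, whp every set $X$ spans $O(|X|)$ links. For $H$ this follows from the degree bound. For $B$, the probability that some $m$ nodes span $A_1m$ links is at most $\sum_m(3N/m)^m(2bm/A_1N)^{A_1m}$, which is $o(1)$ for large $A_1$.

*Separating the groups.* Put $F=F(q\Lambda)$. If deleting $t$ links from a 3-edge-connected graph leaves $p\ge2$ components, then $3p\le2t$. Deleting $t$ links therefore always lowers the cycle rank by at least $t/3$. Lemma 7 now gives $|H\setminus F|=o(N)$. Hence $F$ has at most $k+|H\setminus F|=o(N)$ blobs, and Lemma 1(b) gives $\operatorname{acc}(F)=o(N/\log N)$.

Remove that many links to leave a forest on the blobs, and apply Lemma 5 with $r=s_{\min}/2$. The set $D$ of links of $F$ between different pieces satisfies
$$
|D|=o(N/\log N).
$$
Let $\beta_i$ be the blob containing more than half of $V_i$, if there is one, and let $R_i$ be its piece. Each $\beta_i$ is a top set, so the pieces $R_i$ are distinct. By expansion, all other blobs together contain at most $2|H\setminus F|/\phi=o(N)$ nodes. Thus $\sum_i|R_i\setminus V_i|=o(N)$.

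*Splitting the modules.* Replace each module $x$ of volume at most $2^{q\Lambda}$ by its nonempty intersections with the pieces. This time we add no level. The links of $D$ pass to the parents of the maximal such modules, at a cost of at most $|D|(\Lambda+2)=o(N)$.

For a module $x$ and a piece $R$, define:

* $e_{xR}$, the number of boundary links of $x$ whose inner end is in $R$;
* $l_{xR}$, the number of links $f$ inside $R$ with $x_f=x$;
* $j_{xR}$, the number of links of $D$ inside $x$ with an end in $R$.

The new module $x\cap R$ costs $c(e_{xR}+j_{xR},l_{xR})$. Dropping subscripts, concavity of $c$ in its first argument gives
$$
c(e+j,l)-c(e,l)\le\frac{j}{e+j}\big[c(e+j,l)-c(0,l)\big]\le j\Big[3+\log\Big(1+\frac l{e+j}\Big)\Big].
$$
This is $O(j)$, because $e+j\ge\gamma|x\cap R|$ and $l=O(|x\cap R|)$. By Lemma 3(b), $\sum_{x,R}j_{xR}=O(|D|\log N)=o(N)$.

Put $w_{xR}=e_{xR}+l_{xR}$. We have $\sum_Re_{xR}=e_x$ and $\sum_Rl_{xR}\le l_x$, and $c(e_x,l)$ increases with $l$. Optimality and Eq. (3) therefore imply
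$$
\sum_{x,R}l_{xR}\log\frac{\sum_{R'}w_{xR'}}{w_{xR}}=o(N). \tag{13}
$$

*Locating the modules.* Discard the groups that have no $\beta_i$, have $|R_i\setminus V_i|>\delta s_i/3$, or have more than $\gamma\delta s_i/6$ links of $D$ touching $R_i$. Their total size is $o(N)$. For the others, Eq. (5) gives $w_{xR_i}\le\operatorname{vol}(R_i)\le2As_i$.

Call a link $f$ of $\beta_i$ *bad* if $|x_f\setminus R_i|>\delta s_i/3$. For such a link and $x=x_f$, Eq. (12) gives
$$
\sum_{R'\ne R_i}w_{xR'}\ge e(x\setminus R_i)-j_{xR_i}\ge\gamma\delta s_i/6.
$$
Each bad link thus contributes at least $\log(1+\gamma\delta/12A)$ to Eq. (13), so there are $o(N)$ bad links.

After discarding further groups of total size $o(N)$, at most $\phi\delta s_i/6$ links of $H[V_i]$ are bad or outside $F$. Delete these links. By expansion, the components with at most $s_i/2$ nodes contain at most $\delta s_i/3$ nodes in total. So one component contains all but $\delta s_i/3$ nodes of $V_i$, and it lies in $\beta_i$.

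The smallest module containing this component is $x_f$ for one of its links, which is not bad. Hence $|V_i\setminus x_f|\le\delta s_i/3$ and $|x_f\setminus V_i|\le2\delta s_i/3$. ∎

### G. Limits of two-level partitions and of arbitrary methods

*Proof of Proposition 1.* The splitting in Lemma 3(a) preserves two levels, so modules containing a link are connected. Let $U$ be the union of those with at least $N^\alpha$ nodes, and let $E_U$ be the set of links inside them.

The set $F(t)\cap E_U$ is empty for $t<\alpha\log N$. For larger $t$, it has at most $|U|+\operatorname{cyc}(H[U])+\operatorname{acc}(F(t)\cap E_U)$ links. Since the groups are 3-regular and 3-edge-connected, $\operatorname{cyc}(H[U])\le|U|/2+k$. Integrating over $t$ and using Lemma 1(a), we get
$$
\sum_{f\in E_U}(\Lambda-h_f)\le\tfrac32(1-\alpha)|U|\Lambda+o(N\Lambda).
$$

Now cut a spanning tree of each of these modules by Lemma 5, with single nodes as sets and $r=\log N$. Make the pieces into modules. Then $|U|-o(N)$ links have height $O(\log\log N)$, so the sum above becomes at least $|U|\Lambda-o(N\Lambda)$. Heights outside $E_U$ do not change.

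By Eq. (2) and Lemma 4(b), every two-level partition has $\Phi=\sum_fh_f+o(N\Lambda)$. Optimality gives $|U|\le\frac32(1-\alpha)|U|+o(N)$. Since $\alpha>1/3$, we have $|U|=o(N)$. This holds with probability at least $1-\delta$ for every fixed $\delta$. ∎

*Proof of Proposition 2.* Give the method both $H$ and $B$. Conditionally on them, the planted partition is uniform among the partitions into groups of size $s$ that keep every component of $H$ intact. Components of equal size are therefore exchangeable.

Fix $m$. Call $v$ *good* if its component in $H$ has at most $m$ nodes and at least $N/m^3$ components have the same size. For $a\le1$, the Poisson branching process with mean $a$ dies out. The expected fraction of nodes that are not good is therefore at most $p_m+1/m+o(1)$, where $p_m\to0$ as $m\to\infty$.

If $v$ is good and $u$ is outside its component, exchangeability shows that they share a group with conditional probability at most $s/(N/m^3-1)=o(1)$.

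Count the ordered pairs $(u,v)$ that share both a group and a module of size at most $Cs$. Each $v$ shares such a module with at most $Cs$ nodes. A good $v$ thus contributes at most $m+o(s)$ pairs in expectation, and any other $v$ contributes at most $s$. The expected count is at most $(p_m+1/m+o(1))Ns$.

Every group counted in the proposition contributes at least $\delta^2s^2$ pairs. The expected fraction of such groups is therefore at most $(p_m+1/m+o(1))/\delta^2$. Let $m\to\infty$. ∎
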